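# A Galerkin Proof of the Energy Estimate for Bilinear Schrödinger Equations with BV Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boussaïd, Caponigro and Chambrion constructed the propagator of a bilinear Schrödinger equation and bounded its energy growth by the total variation of the control. They assume a semibounded free Hamiltonian, a relatively bounded coupling, and a control of bounded variation whose amplitude stays uniformly below the inverse of the relative bound. We prove their theorem, with the same constants, from two differentiations of solutions of ordinary differential equations. The construction needs no semigroup theory. For discrete spectrum, the inequality that gives existence also gives their Galerkin approximation theorem, without its assumption that the coupling is of lower order.

## 1. Introduction

### 1.1 Physical context

A closed quantum system driven by a field of intensity $u(t)$ is commonly modelled by
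$$
\mathrm i\,\partial_t\psi=(-\Delta+V)\psi+u(t)W\psi ,
$$
with real potentials $V$ and $W$. For bounded $W$, solutions come from a fixed point argument (Ball et al., 1982). For unbounded $W$, that argument loses derivatives, and one needs an a priori bound on the energy.

Boussaïd, Caponigro and Chambrion (2013), cited below as [BCC], obtained such a bound in terms of the total variation of $u$. Their proof, the shortest one known to us, adapts the product construction of Kato (1953). Their later treatments (Boussaïd et al., 2014, 2020) invoke Kato's general theorem, whose versions are compared by Schmid and Griesemer (2012).

### 1.2 Abstract framework and notations

Let $H$ be a separable complex Hilbert space. We study
$$
x'=(A+u(t)B)x \tag{1}
$$
under the assumptions of [BCC].

**Hypothesis 1.**
1. $A$ is skew-adjoint and $\mathrm iA$ is bounded from below.
2. $B$ is skew-symmetric on a domain containing $D(A)$.
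3. For some $a>0$ and $b\ge0$, $\|B\psi\|\le a\|A\psi\|+b\|\psi\|$ on $D(A)$.

Finite dimensional approximations require a discrete spectrum.

**Hypothesis 2.** Hypothesis 1 holds, and $H$ has an orthonormal basis $(\phi_j)_{j\ge1}$ with $A\phi_j=-\mathrm i\lambda_j\phi_j$ and $\lambda_j\to+\infty$.

We write $TV_I(u)$ for the total variation of $u$ on an interval $I$. Let $\mathcal U$ be the set of functions $u:\mathbf R\to\mathbf R$ of bounded variation (BV) that vanish on $(-\infty,0]$. For $\delta\in(0,1)$, let
$$
\mathcal U_{\delta,a}=\{u\in\mathcal U:\ |u|<(1-\delta)/a\}.
$$
A *solution* is a locally absolutely continuous map from $[0,\infty)$ to $H$ that takes its values in $D(A)$ and satisfies the equation almost everywhere.

### 1.3 Contribution of this paper

Under Hypothesis 1 and for controls in $\mathcal U_{\delta,a}$, we prove the main theorem of [BCC], which closes their Section 2. It is Proposition 4 below. Under Hypothesis 2 we also prove their Good Galerkin Approximation theorem, without their assumption $\|B\psi\|\le d\||A|^\alpha\psi\|$ with $\alpha<1$.

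The proof in [BCC] starts from the groups $e^{t(A+vB)}$, supplied by the theorems of Kato–Rellich and Stone. It estimates their products switch by switch, passes to BV controls through Duhamel's formula, and treats $b>0$ by a change of phase. A second argument then handles the Galerkin approximations.

We start from the Galerkin systems. Their coefficients are bounded, so we can simply differentiate their energy, and the scalar product of two solutions. The second derivative gives a single identity that covers existence, uniqueness, continuity in the control and the Galerkin error. None of the steps in the previous paragraph is needed. Apart from elementary analysis (linear ODEs, Gronwall's inequality, mollification), we use only the spectral theorem for $A$. We also show that the limit solves (1), which [BCC] use without a separate proof.

The ingredients have precedents.

- The energy $\|(A+uB)x\|$ and inequality (6) below come from Kato (1953) and [BCC]. Boussaïd et al. (2014) note that compressions inherit the hypotheses on $(A,B)$.
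- Differentiating a Galerkin system in time is a classical device (Lions, 1969). For estimates on the time derivative in Schrödinger equations with singular potentials, see Baudouin et al. (2005) and Okazawa et al. (2010).
- Proving that bounded approximations converge by differentiating their squared distance is the method of Brezis (2011, Theorem 7.4) for the Hille–Yosida theorem.
- Magnot (2026) constructs propagators as limits of spectral cut-offs. He assumes a compact resolvent, continuity in time and commutator bounds, none of which is needed in Section 2.

Our contribution is to combine these devices into one short proof of both theorems.

### 1.4 Content of the paper

Section 2 proves the main theorem. Section 3 deduces the Galerkin error bound. Section 4 applies it to a harmonic trap that the Galerkin theorem of [BCC] does not cover.

## 2. Construction of the propagators

In Sections 2.1 and 2.2, $A$ is skew-adjoint and $B$ is skew-symmetric on a domain containing $D(A)$. We assume that, for some $z\in\mathbf C$ and $c,M>0$,
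$$
\|B\psi\|\le c\|L\psi\|\ \text{ on }D(A),\qquad L:=A+z,\qquad cM<1. \tag{2}
$$
Section 2.3 derives (2) from Hypothesis 1. We set $\Gamma=c/(1-cM)$, and a *control* is a function $u\in\mathcal U$ with $|u|\le M$.

A *cut-off* is an orthogonal projection $P$ that commutes with $A$, has range in $D(A)$, and makes $AP$ bounded. By (2), $BP$ is bounded too. Hence
$$
y'=P(A+uB)y,\qquad y(t)\in PH, \tag{3}
$$
is a linear ODE with bounded coefficients. It has one global solution for each initial value in $PH$. If $P$ is replaced by $\mathrm{Id}$, then (3) becomes (1).

### 2.1 Estimates on the distance and on the $A$ norm

**Proposition 1.** *Let each of $P,Q$ be a cut-off or the identity, with $PH\subset QH$, and let $u,v$ be controls. Let $x$ solve (3) for $(Q,u)$ and let $y$ solve (3) for $(P,v)$. Then $\|x\|$ and $\|y\|$ are constant and, almost everywhere,*
$$
\frac{d}{dt}\|x-y\|^2=2\operatorname{Re}\langle ux-vPx,\,By\rangle . \tag{4}
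$$

*Proof.* The norms are constant by skew-symmetry. Since $Qy=y$ and $PAy=Ay$,
$$
\frac d{dt}\langle x,y\rangle=-\langle x,(A+uB)y\rangle+\langle x,Ay\rangle+v\langle Px,By\rangle=\langle vPx-ux,By\rangle .
$$
Expanding $\|x-y\|^2$ gives (4). ∎

**Proposition 2.** *Let $P$ be a cut-off, $u$ a control and $\psi\in D(A)$. The solution of (3) with $y(0)=P\psi$ satisfies, for all $t\ge0$,*
$$
\|Ly(t)\|\le e^{2\Gamma\,TV_{[0,t]}(u)}\|L\psi\|. \tag{5}
$$

*Proof.* Suppose first that $u$ is smooth. Let $G=P(A+uB)$, which is bounded and skew-adjoint on $PH$, and put
$$
w=(G+z)y=Ly+uPBy .
$$
By (2), $\|w\|\ge(1-cM)\|Ly\|$, so
$$
\|By\|\le\Gamma\|w\|. \tag{6}
$$
Differentiation gives $w'=Gw+u'PBy$, and therefore
$$
\frac d{dt}\|w\|^2\le2\Gamma|u'|\,\|w\|^2 .
$$
Let $\tau=\int_0^t|u'|=TV_{[0,t]}(u)$. As $u(0)=0$, we have $w(0)=PL\psi$ and $|u(t)|\le\tau$. By (6) and Gronwall's inequality,
$$
\|Ly(t)\|\le(1+\Gamma\tau)\|w(t)\|\le(1+\Gamma\tau)e^{\Gamma\tau}\|L\psi\|\le e^{2\Gamma\tau}\|L\psi\| .
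$$

For general $u$, let $u_k(t)=\int u(t-s/k)\rho(s)\,ds$, where $\rho$ is a smooth probability density supported in $[0,1]$. As averages of delayed copies of $u$, the $u_k$ are smooth controls with $TV_{[0,t]}(u_k)\le TV_{[0,t]}(u)$. They tend to $u$ in $L^1(0,t)$. Since $BP$ is bounded, (4) with $Q=P$ shows that the corresponding solutions at time $t$ tend to $y(t)$. Since $LP$ is bounded, (5) passes to the limit. ∎

### 2.2 Propagators for BV controls

**Proposition 3.** *Assume (2). For each control $u$ and each $\psi\in D(A)$, equation (1) has exactly one solution $x$ with $x(0)=\psi$, and $x$ satisfies (5). The map $\psi\mapsto x(t)$ extends to a linear isometry $\Upsilon^u_t$ of $H$. If controls $u_n$ tend to $u$ in $L^1_{\rm loc}$, then $\Upsilon^{u_n}_t\to\Upsilon^u_t$ strongly, locally uniformly in $t$.*

*Proof.* Let $P_n$ be the spectral projection of $A$ on $\{\zeta:|\zeta+z|\le n\}$. It is a cut-off, and $\|(\mathrm{Id}-P_n)\xi\|\le\|L\xi\|/n$ for $\xi\in D(A)$. Let $y_n$ solve (3) for $(P_n,u)$ with $y_n(0)=P_n\psi$, and set
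$$
E=e^{2\Gamma\,TV_{\mathbf R}(u)}\|L\psi\| .
$$
Proposition 2 gives $\|Ly_n\|\le E$ and $\|By_n\|\le cE$. For $m\ge n$, integrating (4) with $v=u$ yields
$$
\|y_m(t)-y_n(t)\|^2\le E^2\Big(\frac1{n^2}+\frac{2c}{n}\|u\|_{L^1(0,t)}\Big). \tag{7}
$$
So $y_n$ converges locally uniformly to a function $x$.

For $n\ge k$ we have
$$
\|LP_ky_n(t)\|\le e^{2\Gamma\,TV_{[0,t]}(u)}\|L\psi\|,\qquad
P_ky_n(t)=P_k\psi+\int_0^tP_k(A+uB)y_n\,ds .
$$
The operators $LP_k$, $P_kA$ and $P_kB\subset-(BP_k)^*$ are bounded for the norm of $H$. Let $n\to\infty$ and then $k\to\infty$. By the spectral theorem, the first relation shows that $x(t)\in D(A)$ and that $x$ satisfies (5). In particular $(A+uB)x$ is bounded. By dominated convergence, the second relation becomes
$$
x(t)=\psi+\int_0^t(A+uB)x\,ds ,
$$
so $x$ is a solution.

Now use Proposition 1 with $P=Q=\mathrm{Id}$. For equal controls it gives uniqueness and conservation of the norm. Thus $\psi\mapsto x(t)$ is linear and isometric, and it extends to $H$. For two controls $u_n$ and $u$ it gives
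$$
\|\Upsilon^{u_n}_t\psi-\Upsilon^u_t\psi\|^2\le2cE\,\|\psi\|\,\|u_n-u\|_{L^1(0,t)} .
$$
This proves the last assertion on $D(A)$, and hence on $H$ by density. ∎

### 2.3 The case of $A$-bounded operators

It remains to choose $z$.

**Proposition 4 (main theorem).** *Let $(A,B)$ satisfy Hypothesis 1 and let $\delta\in(0,1)$. For each $u\in\mathcal U_{\delta,a}$ there are linear isometries $\Upsilon^u_t$ of $H$, $t\ge0$, with the following properties.*

1. *For $\psi\in D(A)$, $t\mapsto\Upsilon^u_t\psi$ is the unique solution of (1) starting from $\psi$.*
2. *If $u_n\in\mathcal U_{\delta,a}$ and $u_n\to u$ almost everywhere, then $\Upsilon^{u_n}_t\to\Upsilon^u_t$ strongly, locally uniformly in $t$.*
3. *$\Upsilon^u_t$ maps $D(A)$ continuously into itself for the graph norm. For every $\eta>0$ there is $\lambda\in\mathbf R$ such that, for all $u\in\mathcal U_{\delta,a}$, $\psi\in D(A)$ and $t\ge0$,*
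$$
\|(A+\mathrm i\lambda)\Upsilon^u_t\psi\|\le e^{\frac{2a+\eta}{\delta}TV_{[0,t]}(u)}\,\|(A+\mathrm i\lambda)\psi\| .
$$
*If $b=0$, this holds with $\eta=\lambda=0$.*

*Proof.* Let $\mathrm iA\ge-m$ with $m\ge0$. Take $\mu>2m$ and $z=-\mathrm i\mu$, so that $L=-\mathrm i(\mathrm iA+\mu)$. For $s\ge-m$ we have $s+\mu\ge\max(|s|,\mu-m)$. The spectral theorem therefore gives $\|B\psi\|\le c\|L\psi\|$ with
$$
c=a+\frac b{\mu-m}.
$$
Put $M=(1-\delta)/a$. As $\mu\to\infty$, $cM\to1-\delta$ and $\Gamma\to a/\delta$. For large $\mu$, then, (2) holds and $2\Gamma\le(2a+\eta)/\delta$.

All three statements follow from Proposition 3, with $\lambda=-\mu$. For the second, note that bounded almost everywhere convergence implies convergence in $L^1_{\rm loc}$. By uniqueness, $\Upsilon^u_t$ does not depend on $\mu$. If $b=0$, one may instead take $z=0$ and $c=a$, for which $\Gamma=a/\delta$. ∎

These are the propagators of [BCC]. For piecewise constant $u$, their product of exponentials applied to $\psi\in D(A)$ solves (1), so it equals $\Upsilon^u_t\psi$ by statement 1. For BV controls they take a limit along piecewise constant approximations. By statement 2 this limit exists and equals $\Upsilon^u_t\psi$, whichever approximations are used.

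## 3. Good Galerkin Approximations

### 3.1 The finite dimensional systems

Assume Hypothesis 2 and let $\pi_N$ be the orthogonal projection onto $\operatorname{span}(\phi_1,\dots,\phi_N)$. It is a cut-off. The Galerkin approximation of order $N$ is (3) with $P=\pi_N$, and we denote its propagator by $X^u_N(t)$.

Given $\delta\in(0,1)$, fix $\mu$, $L=A-\mathrm i\mu$, $c$ and $\Gamma$ as in the proof of Proposition 4, say for $\eta=1$. The numbers
$$
\Lambda_N=\inf_{j>N}(\lambda_j+\mu)
$$
are positive and tend to infinity.

### 3.2 Error bound for BV controls

The error bound is (7) with the full system in place of the larger cut-off.

**Proposition 5 (Good Galerkin Approximation).** *Under Hypothesis 2, for all $u\in\mathcal U_{\delta,a}$, $\psi\in D(A)$, $N\ge1$ and $t\ge0$,*
$$
\|\Upsilon^u_t\psi-X^u_N(t)\pi_N\psi\|^2\le e^{4\Gamma\,TV_{\mathbf R}(u)}\|L\psi\|^2\Big(\frac1{\Lambda_N^2}+\frac{2c}{\Lambda_N}\|u\|_{L^1(0,t)}\Big). \tag{8}
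$$
*In particular, given $\varepsilon>0$, $K\ge0$ and $\psi_1,\dots,\psi_n\in D(A)$, there is $N$ such that*
$$
\|\Upsilon^u_t\psi_j-X^u_N(t)\pi_N\psi_j\|<\varepsilon
$$
*for all $j\le n$, all $t\ge0$ and all $u\in\mathcal U_{\delta,a}$ with $\|u\|_{L^1}+TV_{\mathbf R}(u)<K$.*

*Proof.* Let $x(t)=\Upsilon^u_t\psi$ and $y(t)=X^u_N(t)\pi_N\psi$, and let $E$ be as in Section 2.2. Propositions 3 and 2 give, respectively, $\|(\mathrm{Id}-\pi_N)x\|\le E/\Lambda_N$ and $\|By\|\le cE$. Integrating (4) with $Q=\mathrm{Id}$, $P=\pi_N$ and $v=u$ gives (8). The second assertion follows from $\Lambda_N\to\infty$. ∎

**Remark.** Suppose in addition that $\|B\psi\|\le d\||A|^\alpha\psi\|$ with $0\le\alpha<1$. The proof in [BCC] then gives the rate $\Lambda_N^{\alpha-1}$, which is better than the rate $\Lambda_N^{-1/2}$ of (8) when $\alpha<1/2$. Their argument applies here unchanged. The function $\pi_Nx-y$ vanishes at $0$ and solves (3) with the source term $u\,\pi_NB(\mathrm{Id}-\pi_N)x$, so
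$$
\|x(t)-y(t)\|\le E\big(\Lambda_N^{-1}+d\,\|u\|_{L^1(0,t)}\Lambda_N^{\alpha-1}\big).
$$

## 4. Example: a harmonic trap with varying frequency

Consider the trap studied in Section 4.4 of [BCC], normalized as
$$
\mathrm i\,\partial_t\psi=\big(-\partial_q^2+(1+u(t))q^2\big)\psi\qquad\text{in }L^2(\mathbf R).
$$
Here $\mathrm iA=-\partial_q^2+q^2$ and $\mathrm iB=q^2$. The $\phi_j$ are the Hermite functions, with $\lambda_j=2j-1$. On the Schwartz space, which is a core for $A$, integration by parts gives
$$
\|A\psi\|^2=\|\psi''\|^2+\|q^2\psi\|^2+2\|q\psi'\|^2-2\|\psi\|^2 .
$$
So Hypothesis 2 holds with $a=1$ and $b=\sqrt2$.

Since $\|B\phi_j\|\ge\langle\phi_j,q^2\phi_j\rangle=\lambda_j/2$, no power $|A|^\alpha$ with $\alpha<1$ dominates $B$, and the Galerkin theorem of [BCC] does not apply. Proposition 5 gives an error $O(N^{-1/2})$ for each $\psi\in D(A)$. This is uniform in time and over the controls $u\in\mathcal U_{\delta,1}$ with $\|u\|_{L^1}+TV_{\mathbf R}(u)<K$.

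## 5. Conclusion

The total variation estimate holds for every Galerkin system, with a constant independent of the cut-off. Identity (4) turns that bound into the convergence rate (7), which constructs the propagator and transfers the estimate to it. For discrete spectrum, the same computation bounds the finite dimensional error, so the two theorems of [BCC] share one proof.

## References

J. M. Ball, J. E. Marsden and M. Slemrod (1982). Controllability for distributed bilinear systems. *SIAM J. Control Optim.* 20, 575–597.

L. Baudouin, O. Kavian and J.-P. Puel (2005). Regularity for a Schrödinger equation with singular potentials and application to bilinear optimal control. *J. Differential Equations* 216, 188–222.

[BCC] N. Boussaïd, M. Caponigro and T. Chambrion (2013). Energy estimates for low regularity bilinear Schrödinger equations. arXiv:1302.0813.

N. Boussaïd, M. Caponigro and T. Chambrion (2014). Efficient finite dimensional approximations for the bilinear Schrödinger equation with bounded variation controls. arXiv:1406.2260.

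N. Boussaïd, M. Caponigro and T. Chambrion (2020). Regular propagators of bilinear quantum systems. *J. Funct. Anal.* 278, 108412.

H. Brezis (2011). *Functional Analysis, Sobolev Spaces and Partial Differential Equations.* Springer.

T. Kato (1953). Integration of the equation of evolution in a Banach space. *J. Math. Soc. Japan* 5, 208–234.

J.-L. Lions (1969). *Quelques méthodes de résolution des problèmes aux limites non linéaires.* Dunod.

J.-P. Magnot (2026). Spectral cut-off oscillatory integrals for non-autonomous Hamiltonian evolution equations. arXiv:2605.26899.

N. Okazawa, T. Yokota and K. Yoshii (2010). Remarks on linear Schrödinger evolution equations with Coulomb potential with moving center. *SUT J. Math.* 46, 155–176.

J. Schmid and M. Griesemer (2012). Kato's theorem on the integration of non-autonomous linear evolution equations. arXiv:1203.4700.
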